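\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}

\title{How many fixed moments are needed to estimate\\ a sub-Gaussian stable vector?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample mean and covariance are efficient for every normal law. We ask whether sub-Gaussian stable laws, with index in a compact subinterval of $(0,2)$, admit a substitute: finitely many square-integrable moment functions, fixed in advance, whose asymptotic efficiency is bounded away from zero over all locations and scatter matrices. In dimension $p=1$ they do, with efficiency arbitrarily close to one, but only if non-smooth functions are used. For $p\ge2$ they do not. When $p$ is fixed and the scatter matrix has condition number at most $\kappa$, the number of moments needed for an efficiency sufficiently close to one lies between $c\kappa^{(p-1)/2-\sqrt{p-1}}$ and $C\kappa^{(p-1)/2}\log2\kappa$. For a sufficiently small positive efficiency it lies between $c\kappa^{2-O(1/p)}$ and $C\kappa^2\log^22\kappa$. The upper bounds come from Weierstrass sums of the empirical characteristic function. The lower bounds hold for all square-integrable moment functions.
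\end{abstract}

\section{Introduction}

A random vector $x\in\R^p$ has the sub-Gaussian stable law $P_\theta$, $\theta=(\mu,\Sigma,\alpha)$, if
\begin{equation}\label{eq:cf}
\phi_\theta(t)=\E e^{it^\top x}=\exp\Big(it^\top\mu-\big(\tfrac12t^\top\Sigma t\big)^{\alpha/2}\Big),\qquad 0<\alpha<2 .
\end{equation}
Equivalently, $x=\mu+\sqrt A\,\Sigma^{1/2}Z$, where $Z$ is standard normal and $A$ is an independent positive $\alpha/2$-stable variable \cite{ST}. Such laws model heavy-tailed asset returns and radar clutter \cite{Nolan}. Their densities are usually not explicit, so estimation is often based on averages of $e^{it^\top x}$.

This method of moments goes back to Press \cite{Press} and was developed for (\ref{eq:cf}) in \cite{Kring}. Bodnar, Otryakhin and Thorsen \cite{BOT} estimate $\alpha$ and $\Sigma$ from $p^2+p$ fixed frequencies and prove asymptotic normality. Their simulations also expose a difficulty. The estimators of $\alpha=1.5$ work well when $\Sigma$ has diagonal entries $0.1$, but their bias is about $-1.5$ when these entries are $10$, even with $10^4$ observations. Their estimator of $\mu$ needs an a priori bound on $\mu$. Nothing of this kind happens for normal data, where the same $p(p+3)/2$ averages serve every parameter value.

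Is the difficulty caused by the choice of moments, or by the method itself? The question matters whenever only sums are kept, as in streaming or distributed computation. We show that it has two different answers.

\begin{itemize}
\item Unknown location and overall scale are no obstacle. Finitely many Weierstrass sums of the empirical characteristic function handle all of them at once. For $p=1$ this gives any efficiency below one on the whole parameter space. Smooth moment functions cannot do this.
\item Unknown shape is an obstacle to every choice of square-integrable moments. For $p\ge2$ no finite family has efficiency bounded away from zero. For $p\ge3$ the required number of moments grows polynomially with the condition number of $\Sigma$. As $p\to\infty$, the exponent is asymptotic to $p/2$ for efficiencies sufficiently close to one, and it tends to $2$ for sufficiently small efficiencies.
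\end{itemize}

The closest earlier result is that of Feuerverger and McDunnough \cite{FM}: at a given parameter value, finitely many frequencies give arbitrarily high efficiency. Omelchenko \cite{Om} applies trigonometric approximation of the score to (\ref{eq:cf}). The usual remedy for an unknown scale is to choose the frequencies from the data \cite{KU,KL}, which requires returning to the sample. Logarithmic moments \cite{Zol} handle an unknown scale when the centre is known. Fixed random frequencies are the basis of compressive learning \cite{RR,GBKT}. The Pitman--Koopman--Darmois theorem \cite{Koop} excludes exact sufficiency, but it gives no bound on efficiency. We know of no earlier bounds on the number of fixed moments needed for uniform efficiency in this model.

Our superposition of scales is borrowed from Assouad's embedding theorem \cite{Ass}, and one upper bound uses random frequencies as in \cite{RR}. The lower bounds combine the smoothing property of the Radon transform \cite{Nat} with trace estimates across many scales.

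\section{Estimation based on Weierstrass sums}

Let $x_1,\dots,x_n$ be independent with law $P_\theta$, and write $\bar f=n^{-1}\sum_jf(x_j)$.

\begin{assum}\label{ass}
$\mu\in\R^p$ is arbitrary, $\Sigma$ is positive definite, and $\alpha\in[\alpha_0,\alpha_1]$, where $0<\alpha_0<\alpha_1<2$.
\end{assum}

This assumption holds throughout. We fix $\beta\in(0,\alpha_0/2)$. Constants $c,C>0$ may depend on $p,\alpha_0,\alpha_1,\beta$ and on the efficiency required, but on nothing else.

The density $q=q_\alpha$ of $P_{(0,I,\alpha)}$ is smooth and satisfies the classical bounds
\begin{equation}\label{eq:dens}
q(y)\asymp(1+|y|)^{-p-\alpha},\qquad(1+|y|)|\nabla q|\le Cq,\qquad|\partial_\alpha q|\le Cq\log(2+|y|);
\end{equation}
see \cite{BG} for the first. The upper bounds follow by splitting the Fourier inversion integral into dyadic shells and integrating by parts. The lower bound follows from the mixture representation and $\mathbb P(A>a)\asymp a^{-\alpha/2}$, $a\ge1$. Thus the space $L^2(P_\theta)$ does not depend on $(\mu,\Sigma)$, up to equivalence of norms. We also use that $\E A^s<\infty$ for all real $s<\alpha/2$.

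\begin{definition}
For an integer $\ell\ge2$, a residue $a$ modulo $\ell$ and $t\in\R^p$, put
\begin{equation}\label{eq:W}
W_{t,a}(x)=\sum_{j\in\Z,\ j\equiv a}2^{-\beta j}\big(e^{i2^jt^\top x}-1\big).
\end{equation}
\end{definition}

The function $W_{t,a}$ is globally H\"older continuous of order $\beta$, hence square integrable. Its average $\bar W_{t,a}$ is a single complex number, which superposes the empirical characteristic function at infinitely many frequencies. The next proposition says that it can stand in for whichever of them is informative.

\begin{prop}[Separation of scales]\label{prop:sep}
Let $K\ge1$, $0<\eta<1$ and $\ell\ge C\log(2K/\eta)$. If $j\equiv a$ and $2^j|t|\,\|\Sigma\|^{1/2}\le K$, then
\[
\sd_\theta\big(2^{\beta j}W_{t,a}(x)-e^{i2^jt^\top x}\big)\le\eta .
\]
\end{prop}

\begin{proof}
The variance of $e^{iu^\top x}$ is $1-|\phi_\theta(u)|^2$, so
\begin{equation}\label{eq:sd}
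\sd_\theta(e^{iu^\top x})\le\min\big\{1,\ 2(|u|\,\|\Sigma\|^{1/2})^{\alpha_0/2}\big\}.
\end{equation}
The other terms of (\ref{eq:W}) therefore contribute at most $\sum_{k\ge1}\big(2^{-\beta\ell k}+2K2^{-(\alpha_0/2-\beta)\ell k}\big)$.
\end{proof}

As a first application, we remove the restrictions on location and scale from the entrywise estimation scheme of \cite{BOT}, with the same order of the number of moments.

\begin{prop}[Uniformly consistent estimators]\label{prop:pilot}
There is an estimator $\tilde\theta$ which is a function of at most $Cp^2$ fixed sample moments and satisfies
\[
\mathbb P_\theta\bigg(|\tilde\alpha-\alpha|+\frac{|\tilde\mu_i-\mu_i|}{\sqrt{\Sigma_{ii}}}+\frac{|\tilde\Sigma_{ij}-\Sigma_{ij}|}{\Sigma_{ii}+\Sigma_{jj}}>\delta\bigg)\le\frac C{n\delta^2}
\]
for all $\theta,n,i,j$ and $0<\delta<1$. Here $C$ does not depend on $p$.
\end{prop}

\begin{proof}
Let first $p=1$ and $\Sigma=\sigma^2$. Put $W=(W_{1,a})_{a\bmod\ell}$ and
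\[
d=d(\theta,\theta')=\min\{1,\ |\mu'-\mu|/\sigma+|\sigma'/\sigma-1|+|\alpha'-\alpha|\}.
\]
We claim that, for a large constant $\ell$,
\begin{equation}\label{eq:emb}
|\E_\theta W-\E_{\theta'}W|\ge c\sigma^\beta d\qquad\text{for all }\theta,\theta'.
\end{equation}
Since $W_{1,a}(2x)=2^\beta W_{1,a+1}(x)$, we may assume that $\max(\sigma,\sigma',|\mu-\mu'|)\in[1/2,1]$. The function $g=|\phi_\theta-\phi_{\theta'}|$ depends on the locations only through $\mu-\mu'$, and it satisfies
\begin{equation}\label{eq:g}
g(1)+g(2)\ge cd,\qquad g(t)\le Cd\min(1,|t|^{\alpha_0/2}).
\end{equation}
For the first bound, allow $\sigma$ and $\sigma'$ to vanish, so that $(\mu-\mu',\sigma,\sigma',\alpha,\alpha')$ ranges over a compact set. Press's formula $\alpha=\log_2(\log|\phi(2)|/\log|\phi(1)|)$ shows that $g(1)=g(2)=0$ only if $\theta=\theta'$ and $\sigma\ge1/2$. Near such points the parameters are smooth functions of $\phi(1),\phi(2)$. Elsewhere compactness applies. The second bound is immediate from (\ref{eq:cf}) if $d\ge1/4$. Otherwise $\sigma,\sigma'\asymp1$, and it follows from the mean value theorem.

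By (\ref{eq:g}), one of the terms $j=0,1$ in (\ref{eq:W}) contributes at least $cd$ to the difference of expectations. The other terms of the same series contribute at most $Cd2^{-c\ell}$. This proves (\ref{eq:emb}).

Let $\tilde\theta$ minimize $|\bar W-\E_{\theta'}W|$ over $\theta'$, taking a fixed value if there is no minimizer. If $|\bar W-\E_\theta W|<c\sigma^\beta\delta/2$, then by (\ref{eq:emb}) minimizers exist and lie in the compact set $\{d\le\delta\}$. By (\ref{eq:sd}), $\sd_\theta W\le C\sigma^\beta$, so Chebyshev's inequality gives the result.

For general $p$, apply this estimator to each coordinate and to each sum of two coordinates, and recover $\Sigma_{ij}$ by polarization.
\end{proof}

\section{The limiting efficiency of moment estimators}

Entrywise accuracy says little about the small eigenvalues of $\Sigma$. We now compare moment estimators with the Cram\'er--Rao bound in all directions of the parameter space.

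\begin{definition}
A \emph{moment space} is a finite-dimensional space $V\subset L^2(q_{\alpha_0})$ of real functions that contains the constants. Its \emph{efficiency} at $\theta$ is
\[
\eff(V,\theta)=\min_s\ \|\Pi_Vs\|^2/\|s\|^2,
\]
where $s$ ranges over the non-zero linear combinations of the scores at $\theta$, and $\Pi_V$ is the orthogonal projection in $L^2(P_\theta)$. We write $m_p(\kappa,\tau)$ for the least dimension of a moment space with $\eff(V,\theta)\ge\tau$ for all $\theta$ such that $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$.
\end{definition}

This is the usual efficiency of the generalized method of moments \cite{Hansen}. Let $(1,F)$ be a basis of $V$. Put $M(\theta)=\E_\theta F$ and $\Omega=\operatorname{Cov}_\theta F$. By (\ref{eq:dens}), $\Omega$ and the Jacobian $\dot M$ are continuous. If $\mathcal I$ is the Fisher information and $\mathcal I_V=\dot M^\top\Omega^{-1}\dot M$, then $\eff(V,\theta)$ is the least eigenvalue of $\mathcal I^{-1}\mathcal I_V$. By the delta method, any estimator $h(\bar F)$ with $h$ differentiable and $h\circ M=\mathrm{id}$ has limiting covariance at least $\mathcal I_V^{-1}$.

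Conversely, suppose that $V$ contains the moments of Proposition \ref{prop:pilot}, which changes only the constants in our upper bounds. Then the one-step estimator
\[
\hat\theta=\tilde\theta+\big[\mathcal I_V^{-1}\dot M^\top\Omega^{-1}\big](\tilde\theta)\,\big(\bar F-M(\tilde\theta)\big)
\]
is a function of $\bar F$ alone, and a first-order expansion gives $\sqrt n(\hat\theta-\theta)\stackrel d\to N(0,\mathcal I_V^{-1})$ wherever $\eff(V,\theta)>0$. So the efficiencies below are attained without prior knowledge of $\theta$.

\begin{thm}[Dichotomy]\label{thm:dich}
If $p=1$, then for each $\tau<1$ there is a moment space with $\eff(V,\theta)\ge\tau$ for all $\theta$. If $p\ge2$, then $\inf_{\mu,\Sigma}\eff(V,(\mu,\Sigma,\alpha))=0$ for every moment space and every $\alpha$.
\end{thm}

\begin{thm}[Efficiency close to one]\label{thm:high}
Let $\kappa\ge1$ and $0<\tau<1$.
\begin{enumerate}
\item[(a)] $m_p(\kappa,\tau)\le C\kappa^{(p-1)/2}\log2\kappa$.
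\item[(b)] For $p\ge2$ there is $\tau_1=\tau_1(p,\alpha_0)<1$ such that, for $\tau\ge\tau_1$,
\[
m_p(\kappa,\tau)\ge c\,\kappa^{(p-1)/2-\sqrt{\alpha_0(p-1)/2}} .
\]
\item[(c)] Suppose that $p\ge2$, $\tau\ge\tau_1$, the scale is restricted to $1/4<\|\Sigma\|\le1$, and the moments are values of the empirical characteristic function. Then the least number of frequencies is of exact order $\kappa^{(p-1)/2}$.
\end{enumerate}
\end{thm}

\begin{thm}[Positive efficiency]\label{thm:low}
Let $\kappa\ge1$ and $0<\tau<1$.
\begin{enumerate}
\item[(a)] There is $\tau_0=\tau_0(p,\alpha_0,\alpha_1)>0$ such that $m_p(\kappa,\tau_0)\le C\kappa^2\log^22\kappa$.
\item[(b)] If $p\ge2$, then $m_p(\kappa,\tau)\ge c\,\kappa^{(\min(4,p-1)-\alpha_0)/4}$.
\item[(c)] If $(2-\alpha_0)p>160$, then $m_p(\kappa,\tau)\ge c\,\kappa^{2-160/((2-\alpha_0)p)}$.
\end{enumerate}
\end{thm}

The cost of high efficiency is not particular to stable laws.

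\begin{cor}\label{cor:t}
Parts (a) and (b) of Theorem \ref{thm:high} hold, with $\nu$ in place of $\alpha_0$, for the location and scatter of the multivariate Student law with any fixed number $\nu>0$ of degrees of freedom.
\end{cor}

These four results are proved in Section \ref{sec:proofs}. All upper bounds on $m_p$ use the functions (\ref{eq:W}), with any $\beta<\alpha_0/2$. Their roughness cannot be avoided.

\begin{prop}[Smooth moments fail]
Suppose that, at some point $z$ and for some $\gamma>\alpha/2$, every $f\in V$ satisfies $f(x)-f(z)=O(|x-z|^\gamma)$ as $x\to z$. Then $\eff(V,(z,\sigma^2I,\alpha))\to0$ as $\sigma\to0$.
\end{prop}

\begin{proof}
Put $f_\sigma(y)=\sigma^{-\alpha/2}(f(z+\sigma y)-f(z))$. By (\ref{eq:dens}), $f_\sigma$ is bounded in $L^2(q)$, and its variance is at least $c\operatorname{Var}_{(z,I,\alpha)}f$ for $\sigma\le1$. It tends to zero locally uniformly, hence weakly. As $V$ has finite dimension, the correlation with any score tends to zero uniformly over non-constant $f\in V$.
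\end{proof}

\begin{rem}
The lower bounds remain valid when $\alpha$ is known and $\Sigma$ has the eigenvalues $1,\dots,1,1/\kappa$. They use the unboundedness of $\mu$, and they do not apply to moments selected from the data. For arbitrary moment functions the exponents match only asymptotically in $p$. For $p=2$ and $\alpha_0\ge1$ we prove that $m_2(\kappa,\tau)$ cannot be attained by one space for all $\kappa$, but we give no growth rate.
\end{rem}

\section{Proofs}\label{sec:proofs}

In the standardized variable $y=\Sigma^{-1/2}(x-\mu)$, the space of scores depends only on $\alpha$ and is rotation invariant. The score $s$ in the direction $(\dot\mu,\dot\Sigma,\dot\alpha)$ satisfies
\begin{equation}\label{eq:score}
\frac{\E[s(y)e^{it^\top y}]}{\phi_{(0,I,\alpha)}(t)}=it^\top\dot\mu-\frac12\Big(\frac{|t|^2}2\Big)^{\alpha/2}\Big(\alpha\frac{t^\top\dot\Sigma t}{|t|^2}+\dot\alpha\log\frac{|t|^2}2\Big).
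\end{equation}
In particular, $\mathcal I$ is non-singular. By (\ref{eq:dens}), the unit scores for all $\alpha\in[\alpha_0,\alpha_1]$ form a compact subset of $L^2(q_{\alpha_0})$, and the norm of this space dominates that of $L^2(q_\alpha)$ up to a constant.

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:high}(a) and of the upper bound in (c)]
Trigonometric polynomials are dense in $L^2(q_{\alpha_0})$. Hence for each $\eta>0$ there are a finite set $U$ and a constant $C_1$ such that every unit score is within $\eta$ of a sum $\sum_{u\in U}c_ue^{iu^\top y}$ with $\sum|c_u|\le C_1$. There is also $\delta>0$ such that moving each $u$ by at most $\delta$ changes this sum by at most $\eta$.

Put $h=\delta/(2\sqrt p)$. For each power of two $R\in[1,2\sqrt\kappa]$ let
\[
T_R=\{t\in h\Z^p:\ |t|\le C_2R,\ \ t_i\in hR\Z\text{ for some }i\},
\]
and let $T$ be the union of these sets. Then $|T_R|\le CR^{p-1}$ and $|T|\le C\kappa^{(p-1)/2}$; for $p=1$ we take $\kappa=1$.

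Suppose that $1/4<\|\Sigma\|\le1$. Choose $R$ with $R\le\lambda_{\min}(\Sigma)^{-1/2}<2R$. Let $v$ be a unit eigenvector for $\lambda_{\min}(\Sigma)$, and choose $i$ with $|v_i|\ge p^{-1/2}$. Given $u\in U$, move $\Sigma^{-1/2}u$ along $v$ by at most $hR\sqrt p$ until its $i$th coordinate lies in $hR\Z$. Then round the other coordinates to $h\Z$. For a large constant $C_2$ the result $t$ lies in $T_R$, and $|\Sigma^{1/2}t-u|\le2h\sqrt p=\delta$. A change of $\mu$ only multiplies $e^{it^\top x}$ by a phase. So every unit score is within $C\eta$ of a combination of the $e^{it^\top x}$, $t\in T$, with coefficients of total modulus at most $C_1$. Taking real parts and $\eta$ small gives the upper bound in (c).

For general $\Sigma$ the same argument applies to the frequencies $2^jt$, where $4^j\|\Sigma\|\in(1/4,1]$. Use Proposition \ref{prop:sep} with $K=C\sqrt\kappa$ and accuracy $\eta/C_1$. The constants and the real and imaginary parts of the $W_{t,a}$, $t\in T$, span the required space. Its dimension is at most $1+2\ell|T|$, with $\ell\le C\log2\kappa$.
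\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}(a)]
For $p\le5$ this follows from Theorem \ref{thm:high}(a). Let $p\ge6$ and write $y=(y',y'')\in\R^4\times\R^{p-4}$.

\emph{Test functions.} Consider the functions $g=h(y')Q(y'')$, where $\hat h\in C_c^\infty$ and $Q$ is a polynomial of degree at most two. They lie in $L^2(q_{\alpha_0})$ by (\ref{eq:dens}). If a score is orthogonal to all of them, then (\ref{eq:score}) and its first two derivatives in $t''$ vanish on $\{t''=0,\ t'\ne0\}$. This forces $\dot\mu=0$, $\dot\alpha=0$ and $\dot\Sigma=0$. By compactness, there is a finite set of such $g$ for which every unit score has $\max_g|\langle s,g\rangle|\ge c_0>0$.

Let $\Sigma=O\operatorname{diag}(\sigma_i^2)O^\top$ with $O$ orthogonal and $\sigma_1\ge\dots\ge\sigma_p$, and suppose that $\sigma_4\in(1/2,1]$. Put $\xi=O^\top(x-\mu)$ and $y_i=\xi_i/\sigma_i$. Take a real $\chi$ with $\hat\chi\in C_c^\infty$ and $\chi(0)=1$, and set $\tilde g=g(y)\chi(\delta\xi'')$. Since $|\xi''|\le|y''|$, we have $\|\tilde g-g\|\to0$ as $\delta\to0$, uniformly in $\Sigma$. Fix a small $\delta$. Then $\tilde g=\int a(t)e^{it^\top(x-\mu)}dt$, where $a$ is supported in a fixed ball $\mathcal K$, on a set of volume at most $C/(\sigma_1\sigma_2\sigma_3\sigma_4)$. Moreover,
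\[
\sup|a|\le C\frac{\sigma_1\sigma_2\sigma_3\sigma_4}{\sigma_p^2}\le C\kappa^{3/2},\qquad
\int|a|^2\le C\frac{\sigma_1\sigma_2\sigma_3\sigma_4}{\sigma_p^4}\le C\kappa^2 .
\]

\emph{Random frequencies.} Draw $t_1,\dots,t_N$ independently and uniformly from $\mathcal K$. Bernstein's inequality in a Hilbert space \cite{Pin} states that independent identically distributed centred vectors with $\|\zeta\|\le b$ and $\E\|\zeta\|^2\le S$ satisfy
\[
\mathbb P\Big(\Big\|\frac1N\sum_l\zeta_l\Big\|\ge\eta\Big)\le2\exp\Big(-\frac{N\eta^2}{2S+2b\eta}\Big).
\]
So for a small constant $\eta$, the sum $|\mathcal K|N^{-1}\sum_la(t_l)e^{it_l^\top(x-\mu)}$ is within $\eta$ of $\tilde g$ in $L^2(P_{(\mu,\Sigma,\alpha_0)})$, except with probability $2e^{-cN/\kappa^2}$. This event does not depend on $\mu$.

Take $N=\lceil C\kappa^2\log2\kappa\rceil$. Then one choice of frequencies works for all $g$ and for a net of $(2\kappa)^C$ matrices $\Sigma_0$, chosen so that each admissible $\Sigma$ has $\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|\le\delta'$ for some $\Sigma_0$. By (\ref{eq:dens}) and dominated convergence, passing from $\Sigma_0$ to $\Sigma$ changes norms by a bounded factor. It changes the functionals $\langle s,\cdot\rangle$ by an amount that tends to zero with $\delta'$. Fix a small $\delta'$. For each unit score we obtain a trigonometric polynomial $f$ with $\|f\|\le C$, $|\langle s,f\rangle|\ge c_0/2$, and coefficients of total modulus at most $C\kappa^{3/2}$.

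Finally, Proposition \ref{prop:sep}, with $K=C\sqrt\kappa$ and accuracy $c\kappa^{-3/2}$, removes the restriction on $\sigma_4$. The resulting dimension is at most $1+2\ell N$, with $\ell\le C\log2\kappa$.
\end{proof}

\subsection{Quadratic forms and averages}

From now on $p\ge2$, $\alpha$ is fixed, and $V\subset L^2(q_\alpha)$ has dimension $m$. The stated lower bounds follow by taking $\alpha=\alpha_0$. We may assume that $\kappa$ is large. Put $r=p-1$ and $\eps=\kappa^{-1/2}$. For a unit vector $v$ let
\[
\Sigma_{v,w}=I-(1-w)vv^\top,\qquad\Sigma_v=\Sigma_{v,1/\kappa},\qquad|y|_v=|\Sigma_v^{-1/2}y| .
\]
With $\omega(x)=(1+|x|^2)^{-p-1}$, define two positive definite quadratic forms on $V$:
\[
N_D(z,v)(f)=\E_{(z,D^2\Sigma_v,\alpha)}f^2,\qquad B_D(z)(f)=\int f(z+Dx)^2\omega(x)\,dx .
\]
The first is adapted to a thin plate of radius $D$, and the second to a ball. For a linear functional $L$ let $\|L\|_N=\sup_f|Lf|/N(f)^{1/2}$. Let $\tr(B/N)$ be the sum of the values of $B$ on an $N$-orthonormal basis. Then $B\le\tr(B/N)\,N$.

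Given a distribution of $v$ and a function $g\ge0$, put
\[
\M g=\limsup_{R\to\infty}\ (2R)^{-p}\int_{[-R,R]^p}\E_v\,g(z,v)\,dz .
\]
This mean is subadditive and satisfies the Cauchy--Schwarz inequality. For bounded $g$ it is also \emph{shift invariant}: $\M g=\M\,\E_y\,g(z+y,v)$ for any random vector $y$ whose law may depend on $v$ but not on $z$.

\begin{lem}\label{lem:forms}
Let $0<D'\le D$.
\begin{enumerate}
\item[(i)] $N_D(z,v)\le C(D/D')^\alpha(1+|y|_v/D)^{p+\alpha}N_{D'}(z+y,v)$.
\item[(ii)] $B_D(z)\le C(1+|y|/D)^{2p+2}B_D(z+y)$.
\item[(iii)] If $y$ is uniform on $\{|y|_v\le D/\eps\}$, then $\E_yB_D(z+y)\le CN_{D/\eps}(z,v)$.
\item[(iv)] $\M\tr(B_D/N_D)\le Cm\eps^{-\alpha}$.
\end{enumerate}
\end{lem}

\begin{proof}
Parts (i) and (ii) are pointwise comparisons of the weights, using (\ref{eq:dens}).

For (iii), apply the map $(\eps/D)\Sigma_v^{-1/2}$. The weight on the left becomes a multiple of the density of $Y+\eps\Sigma_v^{-1/2}\xi$, where $Y$ is uniform on the unit ball and $\xi$ is independent with density proportional to $\omega$. Since $\|\eps\Sigma_v^{-1/2}\|=1$, this density at $x$ is at most $C\mathbb P(|\xi|\ge|x|-1)\le C(1+|x|)^{-p-2}\le Cq(x)$.

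For (iv), take $y$ as in (iii). By (i) and (iii),
\[
\E_y\tr\big(B_D(z+y)/N_D(z+y,v)\big)\le C\eps^{-\alpha}\tr\big(\E_yB_D(z+y)/N_{D/\eps}(z,v)\big)\le Cm\eps^{-\alpha}.
\]
For fixed $\eps$ the trace is bounded, so shift invariance applies.
\end{proof}

For a test function $\psi$ put
\begin{equation}\label{eq:L}
\psi_v(x)=\eps^{-1}\psi(O_v^\top\Sigma_v^{-1/2}x),\qquad L_{z,v}f=\int f(x)\psi_v(x-z)\,dx,
\end{equation}
where $O_v$ is a rotation taking the last coordinate vector $\mathbf e_p$ to $v$.

\subsection{Lower bounds for efficiency close to one}

\begin{proof}[Proof of Theorem \ref{thm:high}(b) and of the lower bound in (c)]
\emph{A high-frequency part of the score.} Let $s$ be the unit score for the overall scale. It is radial, bounded and non-constant, so it is not a polynomial. The support of its Fourier transform therefore contains $\rho\mathbf e_p$ for some $\rho>0$. Choose a complex Schwartz function $\psi$ with $\int s\psi=1$ and with $\hat\psi$ supported in the ball of radius $\rho/2$ about $\rho\mathbf e_p$.

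We have $|\int(f-s)\psi|\le C\|f-s\|_{L^2(q)}$. Taking $f$ to be the projection of $s$, we find $\tau_1<1$ such that efficiency at least $\tau_1$ at $(z,\Sigma_v,\alpha)$ implies
\begin{equation}\label{eq:signal}
\|L_{z,v}\|_{N_1(z,v)}\ge1/2 .
\end{equation}
The support of $\hat\psi_v$ lies within angle $\eps$ of $v$. Let $v$ be uniform on a $3\eps$-separated set of at least $c\eps^{-r}$ directions, so that these supports are disjoint. If $V$ is spanned by exponentials, (\ref{eq:signal}) requires a frequency, up to sign, in each support. This proves (c).

\emph{A Bessel inequality.} For $D\ge1$ put $\lambda_D(z,v)=\|L_{z,v}\|^2_{B_D(z)}$. We claim that
\begin{equation}\label{eq:bessel}
\M\lambda_D\le Cm\eps^r .
\end{equation}
Let $g_v\in L^2$ be supported in $\{|y|\le D\}$. The weight $1/\omega(x/D)$ is a polynomial, and multiplication by a polynomial does not enlarge Fourier supports. So the functions $g_v*\psi_v$ are orthogonal for this weight. Each has weighted norm at most $C\|g_v\|_2$, by Minkowski's inequality and $\int|\psi_v|(1+|x|)^{p+1}dx\le C$. By duality and translation,
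\[
\sum_vD^{-p}\int_{|y|\le D}|L_{z+y,v}f|^2dy\le CB_D(z)(f).
\]
Sum over a $B_D(z)$-orthonormal basis. Lemma \ref{lem:forms}(ii) and shift invariance give (\ref{eq:bessel}).

\emph{Descent through the scales.} We must pass from balls in (\ref{eq:bessel}) to plates in (\ref{eq:signal}). A direct use of Lemma \ref{lem:forms}(iv) would lose a factor $m$. Instead, at each scale we treat the directions in $V$ on which the two forms are comparable, and we leave the others for the next scale.

Fix an integer $J\ge1$ and put $D_i=\eps^{-i}$. Given $(z,v)$, let $z_J=z$ and $z_{i-1}=z_i+y_i$, where the $y_i$ are independent and uniform on $\{|y|_v\le D_i\}$. Write $N^i=N_{D_i}(z_i,v)$, $B^i=B_{D_i}(z_i)$ and $L=L_{z_0,v}$. Since $|z_0-z_i|\le JD_i$, Lemma \ref{lem:forms} gives
\begin{equation}\label{eq:chain}
N^i\le C\eps^{-\alpha}N^{i-1},\qquad\E_{y_i}B^{i-1}\le CN^i,\qquad\|L\|^2_{B^i}\le C\lambda_{D_i}(z_0,v).
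\end{equation}

We construct subspaces $\{0\}=K_J\subset\dots\subset K_0\subset V$, where $K_i$ depends only on $v,z_J,\dots,z_i$. Let $U_i$ be the $N^i$-orthogonal complement of $K_i$. On $U_i$, diagonalize $B^{i-1}$ with respect to $N^i$. Obtain $K_{i-1}$ by adding to $K_i$ the eigenvectors with eigenvalue at most $\Lambda\eps^{\alpha i}$.

By (\ref{eq:chain}), the eigenvalues have expected sum at most $C\dim U_i$. Hence
\[
\E_{y_i}\dim U_{i-1}\le\frac{C\dim U_i}{\Lambda\eps^{\alpha i}},\qquad
\mathbb P(K_0\ne V)\le m(C/\Lambda)^J\eps^{-\alpha J(J+1)/2}.
\]
This probability is at most $1/2$ for $\Lambda=C(2m)^{1/J}\eps^{-\alpha(J+1)/2}$.

Let $a_i$ be the squared norm of $L|_{K_i}$ with respect to $N^i$. The added vectors are $N^i$-orthogonal to $K_i$, so (\ref{eq:chain}) yields
\[
a_J=0,\qquad a_{i-1}\le C\eps^{-\alpha}\big(a_i+\Lambda\eps^{\alpha i}\lambda_{D_{i-1}}(z_0,v)\big).
\]
Thus $a_0\le C\Lambda\sum_{i<J}\lambda_{D_i}(z_0,v)$. When $K_0=V$, (\ref{eq:signal}) gives $a_0\ge1/4$. Take expectations over the $y_i$ and apply $\M$. Shift invariance and (\ref{eq:bessel}) give $1\le C\Lambda m\eps^r$, that is,
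\[
m\ge c\,\kappa^{\frac r2-\frac r{2(J+1)}-\frac{\alpha J}4}.
\]
For $J=\lfloor\sqrt{2r/\alpha}\rfloor$ each subtracted term is at most $\sqrt{\alpha r/8}$. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:t}]
The Student density satisfies the first two bounds in (\ref{eq:dens}) with $\alpha=\nu$. For the upper bound, replace the exponent $\alpha_0/2$ in (\ref{eq:sd}) by $\min(1,\nu/3)$, enlarge the constant, and take $\beta$ below this exponent. For the lower bound, take $\omega=(1+|x|^2)^{-p-\lceil\nu\rceil}$, so that Lemma \ref{lem:forms}(iii) persists and (ii) holds with a larger power. The argument is otherwise unchanged. If $\nu>2r$, the asserted bound is trivial.
\end{proof}

\subsection{Lower bounds for positive efficiency}

In this subsection $v$ is uniform on the sphere. We use the score for the scale in the direction $v$. In standardized variables it is a multiple of $s=\partial_p(y_pq)/q$.

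\begin{proof}[Proof of Theorem \ref{thm:low}(b)]
Let $\psi=\partial_p(y_pq\chi)$, where $\chi\in C_c^\infty$ is a radial cutoff so wide that $\|s-\psi/q\|\le\sqrt\tau\|s\|/2$. Efficiency at least $\tau$ then implies $\|L_{z,v}\|_{N_1}\ge c$.

The function $\psi$ is even in $y_p$ and has zero integral in $y_p$. Hence, with $d=\min(4,r)$,
\[
\E_v|\hat\psi_v(t)|^2\le C(\eps|t|)^d\,\E_v(1+|t-vv^\top t|)^{-p}\le C(\eps|t|)^d(1+|t|)^{-r}\le C\eps^d .
\]
All the $\psi_v$ are supported in a fixed ball. Plancherel's theorem, applied to the restriction of $f$ to a larger ball about $z$, gives $\E_v\int_{|y|\le1}|L_{z+y,v}f|^2dy\le C\eps^dB_1(z)(f)$. As before, $\M\|L\|^2_{B_1}\le Cm\eps^d$. By Lemma \ref{lem:forms}(iv),
\[
c\le\M\big[\|L\|_{B_1}\tr(B_1/N_1)^{1/2}\big]\le Cm\eps^{(d-\alpha)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}(c)]
Let $h_j$ be the orthonormal Hermite polynomials, and put
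\[
H^a_{z,v}f=\E\big[f(z+\sqrt a\,\Sigma_v^{1/2}Z)\,h_2(v^\top Z)\big],\qquad k=\lceil\kappa^{20/p}\rceil .
\]
We prove that every $m$-dimensional $V$ satisfies
\begin{equation}\label{eq:goal}
\M\|H^1\|_{N_1}\le\Gamma:=C\sqrt m\,\kappa^{-1}k^{4/(2-\alpha)} .
\end{equation}
This suffices. By dilation, $\M\|H^a\|_{N_{\sqrt a}}\le\Gamma$ for every $a$. These norms are uniformly bounded, and $N_{\sqrt a}\le C(a^{\alpha/2}+a^{-p/2})N_1$. The inner product with the score is a constant multiple of $\E_AH^A$. Therefore $\sqrt\tau\le C\Gamma\,\E(A^{\alpha/4}+A^{-p/4})$, which is the assertion.

Put $u=c_1k^{-8/(2-\alpha)}$, where the small constant $c_1$ is chosen below. The hypothesis on $p$ gives $u\ge1/\kappa$ for large $\kappa$. Let $J=\lceil\log_2\kappa\rceil$ and $D_i=u^{-i/2}$ for $0\le i\le J$.

\emph{Truncation.} Fix measurable versions of a basis of $V$. Let $\mathcal G$ be the set of $x$ such that $f(x)^2\le\kappa^3B_{D_i}(x)(f)$ for all $f\in V$ and $i\le J$. By Lemma \ref{lem:forms}(ii), the average of $\sup_ff(x)^2/B_D(x)(f)$ over any ball of radius $D$ is at most $Cm$. Hence $\M1_{\mathcal G^c}\le CJm\kappa^{-3}\le Cm\kappa^{-2}$. By Cauchy--Schwarz and shift invariance, the functional $f\mapsto H^1(f1_{\mathcal G^c})$ contributes at most $C\sqrt m/\kappa$ to (\ref{eq:goal}).

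It remains to treat $\tilde f=f1_{\mathcal G}$. Define
\[
G_i^w(z,v)(f)=\E\tilde f(z+D_i\Sigma_{v,w}^{1/2}Z)^2,\qquad X_i=\tr(G_i^1/N_{D_i}),\qquad Y_i=\tr(B_{D_i}/N_{D_i}).
\]
Then $X_i\le CY_i$, and $\M Y_i\le Cm\kappa$ by Lemma \ref{lem:forms}(iv). If $F$ is a $B_{D_i}(z)$-orthonormal basis, Lemma \ref{lem:forms}(ii) gives
\begin{equation}\label{eq:four}
\E|\tilde F(z+D_iZ)|^4\le C\kappa^6 .
\end{equation}

\emph{Hermite expansion.} For a square-integrable vector- or matrix-valued $g$, put $g_j(v)=\E[g(Z)h_j(v^\top Z)]$. We have $\E[h_j(v^\top Z)h_j(v'^\top Z)]=(v^\top v')^j$ and $\E_v|v^\top v'|^j\le Cj^{-r/2}$. Schur's test therefore gives
\begin{equation}\label{eq:schur}
\E_v|g_j(v)|^2\le Cj^{-r/2}\,\E|g(Z)|^2,
\end{equation}
with the Frobenius norm in the matrix case. Expanding the ratio of the two Gaussian densities gives, for $0<w\le1$,
\begin{equation}\label{eq:herm}
\E g(\Sigma_{v,w}^{1/2}Z)=\sum_{j\ge0}b_j(w-1)^jg_{2j}(v),\qquad b_j=\frac{\sqrt{(2j)!}}{2^jj!}\le1 .
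\end{equation}

Now $H^1\tilde f$ is the value of $\sqrt2\,w\,\partial_w\E\tilde f(z+\Sigma_{v,w}^{1/2}Z)$ at $w=1/\kappa$. Differentiate (\ref{eq:herm}), and bound the terms $j\le k$ by Bessel's inequality. This yields
\[
|H^1\tilde f|\le C\kappa^{-1}\big(k^{3/2}G_0^1(f)^{1/2}+\delta B_1(f)^{1/2}\big),
\]
where $\delta=\sum_{j>k}j|g_{2j}(v)|$ for $g=\tilde F(z+\cdot)$. Since $p\ge25$, (\ref{eq:four}) and (\ref{eq:schur}) give $\E_v\delta^2\le C\kappa^3k^{4-r/2}\le C/\kappa$. With $\xi_i=\M X_i^{1/2}$, we conclude that
\begin{equation}\label{eq:H}
\M\|H^1\|_{N_1}\le C\kappa^{-1}\big(k^{3/2}\xi_0+\sqrt m\big).
\end{equation}

\emph{Comparison of thick and thin plates.} Apply (\ref{eq:herm}) to $g=(\tilde F\tilde F^\top)(z+D_i\,\cdot)$. For each $f$ we obtain a polynomial $\pi$ of degree at most $k$ such that
\[
|G_i^w(f)-\pi(w)|\le\delta_iB_{D_i}(f)\quad(0<w\le1),\qquad\E_v\delta_i\le C\kappa^3k^{1-r/4}\le C/\kappa .
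\]
Here $\delta_i=\sum_{j>k}|g_{2j}(v)|$ does not depend on $f$. A comparison of densities gives $G_i^w\le w^{-1/2}G_i^1$, so $\int_0^1|\pi|\le2G_i^1(f)+\delta_iB_{D_i}(f)$. Markov's inequality $\max|\pi'|\le2k^2\max|\pi|$ on $[0,1]$ implies $\max|\pi|\le Ck^2\int_0^1|\pi|$, and hence $\max|\pi'|\le Ck^4\int_0^1|\pi|$. Compare the values at $w=u$ and $w=1/\kappa$. Since $G_i^{1/\kappa}\le CN_{D_i}$ and $k^4u\le1$,
\begin{equation}\label{eq:step}
G_i^u\le C\big(N_{D_i}+k^4u\,G_i^1+\delta_iB_{D_i}\big).
\end{equation}

\emph{The recursion.} Let $y\sim N(0,(1-u)D_i^2(I-vv^\top))$. Then $|y|_v=|y|$ and $G_i^u(z,v)=\E_yG_{i-1}^1(z+y,v)$. By Lemma \ref{lem:forms}(i) and Cauchy--Schwarz,
\[
\E_yX_{i-1}(z+y,v)^{1/2}\le Cu^{-\alpha/4}\tr(G_i^u/N_{D_i})^{1/2}.
\]
Insert (\ref{eq:step}) and apply $\M$. Since $\M(\delta_iY_i)^{1/2}\le C\sqrt m$, we get
\[
\xi_{i-1}\le Cu^{-\alpha/4}\sqrt m+Ck^2u^{(2-\alpha)/4}\xi_i ,
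\]
with $C$ independent of $c_1$. Because $\alpha<2$, a small $c_1$ makes the coefficient of $\xi_i$ at most $1/2$. Starting from $\xi_J\le C\sqrt{m\kappa}$, we find $\xi_0\le C\sqrt m\,k^{2\alpha/(2-\alpha)}$. Finally $\frac32+\frac{2\alpha}{2-\alpha}\le\frac4{2-\alpha}$, so (\ref{eq:H}) gives (\ref{eq:goal}).
\end{proof}

\subsection{The dichotomy}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
The case $p=1$ is Theorem \ref{thm:high}(a) with $\kappa=1$. The case $p\ge3$ follows from the proof of Theorem \ref{thm:low}(b), which applies to each $\alpha$. Let $p=2$.

\emph{A minimal counterexample.} Let $\mathcal H$ be the quotient of $L^2(q)$ by the functions of $x_1$, with norm $\|\cdot\|_*$. The group $\mathcal B$ of invertible affine maps with lower triangular linear part acts on $\mathcal H$ by the bounded operators $f\mapsto f\circ g$. The location score $s=\partial_2q/q$ is orthogonal to the functions of $x_1$.

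Suppose that the theorem fails. Then there are $c_0>0$ and a finite-dimensional $V\subset\mathcal H$ such that
\begin{equation}\label{eq:good}
\text{for each $g\in\mathcal B$, some $f\in V$ satisfies $\|f\circ g\|_*\le1$ and $\langle f\circ g,s\rangle\ge c_0$.}
\end{equation}
Choose such a $V$ of least dimension $m\ge1$. In the rest of this proof, constants may depend on $V$.

Let $\psi_1,\psi_2,\dots\in\partial_2C_c^\infty$ separate the points of $\mathcal H$. We claim that, for some $n$,
\begin{equation}\label{eq:rev}
\|f\circ g\|_*^2\le n\sum_{l\le n}\Big(\int(f\circ g)\psi_l\Big)^2\qquad(f\in V,\ g\in\mathcal B).
\end{equation}
Otherwise there are unit vectors $f_n\in V\circ g_n$ that tend weakly to zero. Extend each $f_n$ to an orthonormal basis of $V\circ g_n$, and pass to a subsequence along which all basis vectors converge weakly. The limits span a space $V'$ of dimension less than $m$. For fixed $g$, (\ref{eq:good}) provides $h_n\in V\circ g_n$ with $\|h_n\circ g\|_*\le1$ and $\langle h_n\circ g,s\rangle\ge c_0$. The sequence $h_n$ is bounded. Any weak limit point lies in $V'$ and satisfies the same two inequalities. So $V'$ satisfies (\ref{eq:good}), contrary to minimality.

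\emph{Two applications of Radon smoothing.} Put $g_{z,a}(x)=z+(x_1,ax_1+\eps x_2)$. We claim that, for $0\le\sigma<1$, $R\ge1$, $0<\eps\le1$ and every translate $f$ of an element of $V$,
\begin{equation}\label{eq:boot}
\int_{|z|\le R}\int_{-1}^1\|f\circ g_{z,a}\|_*^2\,da\,dz\le C_{R,\sigma}\,\eps^{1+\sigma}\|f\|_*^2 .
\end{equation}
Take the representative of $f$ of least norm. Let $U=\chi f$, where $\chi\in C_c^\infty$ equals one on a sufficiently large ball. Let hats denote the Fourier transform in $x_2$ only. For $\psi=\psi_l$ we have $|\hat\psi(x_1,\xi)|\le C\min(|\xi|,1)$. Plancherel's theorem in $z_2$ and then in $a$ gives
\begin{align*}
\iint\Big|\int(U\circ g_{z,a})\psi\Big|^2da\,dz_2
&=\iint|\hat U(z_1+x_1,\xi)|^2\,|\hat\psi(x_1,-\eps\xi)|^2\,\frac{dx_1\,d\xi}{|\xi|}\\
&\le C\eps^{1+\sigma}\iint|\hat U|^2|\xi|^\sigma dx_1\,d\xi .
\end{align*}
Together with (\ref{eq:rev}), this proves (\ref{eq:boot}) for $\sigma=0$ and all $R$.

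The norm $\|\cdot\|_*$ controls local differences in $x_2$. So the case $\sigma=0$, with a larger $R$, implies
\[
\eps^{-1}\int_{|h|\le\eps}\|U(\cdot+h\mathbf e_2)-U\|_2^2\,dh\le C\eps\|f\|_*^2\qquad(0<\eps\le1).
\]
By Plancherel's theorem, $\iint_{|\xi|\ge1/\eps}|\hat U|^2\le C\eps\|f\|_*^2$. Summing over dyadic $\eps$ gives $\iint|\hat U|^2|\xi|^\sigma\le C\|f\|_*^2$ for $\sigma<1$. This proves (\ref{eq:boot}) in general.

\emph{The contradiction.} Let $N^*_D$ and $B^*_D$ be the forms $N_D$ and $B_D$ minimized over the addition of functions of $x_1$. This minimization is monotone and superadditive in the weight, so Lemma \ref{lem:forms} holds for the starred forms. Let $v$ be proportional to $(-a,1)$, with $a$ uniform on $[-1,1]$. By (\ref{eq:dens}), $N_1^*(z,v)(f)\asymp\|f\circ g_{z,a}\|_*^2$. By (\ref{eq:rev}), $\|f(z+\cdot)\|_*^2\le CB_1^*(z)(f)$. Hence (\ref{eq:boot}), Lemma \ref{lem:forms} and shift invariance give
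\[
\M\tr(N_1^*/B_1^*)\le Cm\eps^{1+\sigma},\qquad\M\tr(B_1^*/N_1^*)\le Cm\eps^{-\alpha}.
\]
The product of the two traces is at least $m^2$ at every point. By Cauchy--Schwarz, $1\le C\eps^{1+\sigma-\alpha}$. Since $\alpha<2$, we can choose $\sigma\in[0,1)$ with $1+\sigma>\alpha$. Letting $\eps\to0$ gives a contradiction.
\end{proof}

\end{document}
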